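# The Kohonen algorithm in high dimension: self-organization, equiprobable cells and an energy function

Claude

*Autonomous unpublished manuscript*

**Abstract**

We describe the stationary regime of the unmodified Kohonen algorithm with a small constant learning rate, when the data have a large effective dimension. For a class of graded neighborhood functions, the weight vectors take a deterministic shape and the neurons win with prescribed frequencies. Neither depends on the data distribution. On a torus the weights are ordered like the lattice with probability tending to one. In explicit ranges of learning rates, the Voronoi cells have prescribed probabilities and the nearest neighbor rule solves an optimal transport problem. On homogeneous networks the algorithm then acquires an energy function. It descends the Gromov–Wasserstein cost between the network and the data, and its invariant measure concentrates on approximate critical points of this cost.

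**AMS subject classification.** Primary 60J05; Secondary 62L20, 49Q22, 92B20.

**Key words and phrases.** Multidimensional Kohonen algorithm, invariant measure, self-organization, magnification, energy function, optimal transport.

## 1 Introduction

Kohonen's self-organizing map [16] attaches a weight vector $X_i\in\mathbb R^d$ to each neuron of a network $I=\{1,\dots,N\}$, $N\ge2$. An input $v$ is won by the neuron $i^*(X,v)$ with the nearest weight, that is, by the neuron which maximizes the score

$$2X_i\cdot v-|X_i|^2. \tag{1}$$

Ties go to the lowest index. The inputs won by $i$ form the Voronoi cell $C^i(X)$. Given independent inputs $v^t$ with law $P$, the weights evolve by

$$X_i^{t+1}=X_i^t+\epsilon f_{iJ_t}(v^t-X_i^t),\qquad J_t:=i^*(X^t,v^t). \tag{2}$$

Here $\epsilon\in(0,1)$ is the learning rate. The neighborhood function $F=(f_{ij})$ is symmetric, with $f_{ii}=1$ and $0\le f_{ij}\le1$.

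Sadeghi [19] studied the uniform ergodicity of this Markov chain in arbitrary dimension, and asked for the characteristics of its invariant measure $\pi$. Three questions stand out. How likely is an organized state under $\pi$? How are the data shared among the neurons? And which criterion, if any, does the final state optimize?

The one-dimensional case is well studied, see [5] and the survey [6]. In higher dimension the classical answers are mostly negative. Fort and Pagès [10] showed that the basic planar algorithms have no absorbing class of organized states. Already for $d=1$, the formal computation of Ritter and Schulten [18] gives winning probabilities which depend on $P$. Erwin, Obermayer and Schulten [9] showed that the mean update is in general not a gradient. The usual remedy is to change the winner rule. DeSieno [8] added a "conscience" which handicaps frequent winners, and Heskes [15] redefined the winner to obtain an energy function.

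Our aim is to show that in high dimension the original algorithm has all three properties. As an example, take a toroidal network with a Gaussian neighborhood of any width. Let the inputs be $\sqrt\lambda\,w+\xi$, where $w$ has a fixed finite-dimensional law and $\xi$ is standard Gaussian noise in $\mathbb R^d$. As $d\to\infty$ with $\lambda/d\ll\epsilon\ll1$, the following hold under $\pi$ with probability tending to one.

* The weights nearest to $X_i$ are those of the lattice neighbors of $i$.
* If $\epsilon\ll d^{-1/3}$, every Voronoi cell has probability $1/N+o(1)$, whatever the law of $w$.
* If $\epsilon\ll\min(\lambda^2/d,\sqrt{\lambda/d})$, the state is nearly critical for the energy $\iint f_{ij}|v-v'|^2\,d\gamma(i,v)\,d\gamma(j,v')$, defined on couplings $\gamma$ of the uniform law on $I$ with $P$.

The theorems themselves need neither Gaussian data nor a splitting into signal and noise. The energy is a form of the C measure of topographic mappings of Goodhill and Sejnowski [14]. It is also, up to constants, a Gromov–Wasserstein cost [17]. Algorithms designed for clustering with such costs are studied in [3].

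The closest earlier works in high dimension known to us have no neighborhood structure. Biehl, Freking and Reents [4] treat competitive learning with rates of order $1/d$. Silva-Sánchez and Lederman [20] show that noise in the centers can freeze Lloyd's algorithm.

**Methodology.** A weight vector is an average of past inputs, and in high dimension $|X_i|^2$ mostly measures the noise left in this average. A neuron which often wins takes large steps and stays noisy. A neuron which mostly follows its neighbors takes small steps and averages better. By (1) the first neuron is handicapped, so the algorithm contains a conscience. We prove that this feedback is globally stable by the fluid limit method of queueing theory [7]. The numbers $|X_i|^2$ then act as the dual variables of a transport problem, like the weights of a power diagram [1], the iterates in [12], or the queues in [21]. On a slower scale the algorithm follows the Frank–Wolfe method [11].

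## 2 Preliminaries

**The network.** The matrix $F$ is fixed throughout. Put $H:=(f_{ij}^2)$. We always assume the following.

**Condition (G):** There are $\zeta_*>0$ and a probability vector $q$ with positive entries such that $G:=H-\zeta_*F$ is positive semidefinite with kernel $\mathbb Rq$.

Then $\zeta_*<1$, and $G$ is positive definite on vectors with zero sum. Put $c_i:=(Fq)_i$. The network is *homogeneous* if $q$ is uniform and all $c_i$ equal one number $c$.

**Proposition 1.** *Let $0<h<1$. Condition (G) holds in the following cases.*

*(i) $F=\mathrm{Id}+hA$, where $A$ is the adjacency matrix of a connected graph. Here $q$ is the Perron vector of $A$, and regular graphs are homogeneous.*

*(ii) $I=\mathbb Z_n^k$, with the Gaussian function of the chordal distance $f_{ij}=h^{\sum_l(1-\cos(2\pi(i_l-j_l)/n))}$. This network is homogeneous and $H$ is positive definite.*

*(iii) $I$ is a rectangular grid and $f_{ij}=h^{\sum_l|i_l-j_l|}$.*

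*(iv) $I$ is a rectangular grid, $f_{ij}=h^{|i-j|^2}$, and $h$ is small enough.*

*Proof.* (i) Let $a$ be the largest eigenvalue of $A$. With $\zeta_*=(1+h^2a)/(1+ha)$ we get $G=h(1-h)(a\,\mathrm{Id}-A)/(1+ha)$.

If $F$ is positive definite, (G) says that the least eigenvalue of $F^{-1}H$ is positive and simple, with a positive eigenvector. This is preserved by tensor products. So in (ii) and (iii) we may assume that the lattice is one-dimensional.

(ii) Let $\beta=-\log h$. Give the angles $\varphi\in\frac{2\pi}n\mathbb Z_n$ probabilities proportional to $e^{\beta\cos\varphi}$, and let $R_a(\beta)$ be the mean of $\cos a\varphi$. The eigenvalues of $F$, divided by its row sum, are the $R_a(\beta)$, $a\in\mathbb Z_n$. For $H$ they are the $R_a(2\beta)$. Ginibre's inequality [13] states that $R_a'=\mathrm{Cov}(\cos a\varphi,\cos\varphi)\ge0$. For $a\ne0$ the function $R_a$ is analytic and goes from $0$ to $1$. Hence $0<R_a(\beta)<R_a(2\beta)$, which gives the claim.

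(iii) We have $F^{-1}=\alpha(h)(B+D_h)$. Here $\alpha(h)=h/(1-h^2)$, $B$ is the Laplacian of the path, and $D_h$ is diagonal with entries $(1-h)^2/h$, increased by $1-h$ at the two ends. The same formula with $h^2$ gives $H^{-1}$. Let $\zeta_*\in(0,1]$ be the least eigenvalue of $F^{-1}H$. The matrix $F^{-1}-\zeta_*H^{-1}$ is positive semidefinite, singular and tridiagonal, with negative entries next to the diagonal. By the Perron–Frobenius theorem its kernel is spanned by a positive vector $u$. So $\ker G$ is spanned by $q=F^{-1}u=\zeta_*H^{-1}u$, and

$$\Big(\frac1{\zeta_*\alpha(h^2)}-\frac1{\alpha(h)}\Big)q=(D_{h^2}-D_h)u$$

shows that $q$ is positive.

(iv) Here $F^{-1}H=\mathrm{Id}-hA+O(h^2)$, and the Perron eigenvalue of $A$ is simple. □

**The data.** We consider an arbitrary sequence of triples $(d,P,\epsilon)$ and omit its index. Each $P$ has a finite nonzero covariance matrix $\Sigma$. Since (2) commutes with translations and dilations, we assume that $P$ has mean zero and that the largest eigenvalue of $\Sigma$ is $1$. Put

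$$T:=\operatorname{tr}\Sigma,\qquad S:=\operatorname{tr}\Sigma^2,\qquad \theta:=E\big||v|^2/T-1\big|,\qquad\kappa:=\epsilon T .$$

Thus $T$ is the effective dimension. We always assume

**(A1)** $\epsilon\to0$, $\ \epsilon T\to\infty$ and $\theta\to0$.

Some results need one of the following in addition.

**(A2)** $\epsilon^2T\to0$ and $\epsilon S\to0$.

**(A3)** For all unit vectors $u$, the variable $u\cdot v$ has a density bounded by $K$, where $K$ may vary along the sequence and $K(\epsilon^2T+S/T)=o(\sqrt{\epsilon T})$.

For $u\in\mathbb R^d$ let $\|u\|^2:=u^\top\Sigma u=E(u\cdot v)^2\le|u|^2$. This seminorm measures the effect of $u$ on the scores. For states $x,y\in(\mathbb R^d)^N$, the quantities $|x|^2$, $\|x\|^2$ and $x\cdot y$ are sums over the neurons.

**Initial laws.** The start is called *late* if the law of $X^0$ is one of the following:

* an invariant probability measure of the chain;
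* the law, at a uniformly distributed time in $\{0,\dots,\bar t-1\}$, of the chain started from any state $x$, where $\epsilon\bar t\to\infty$ and $|x|^2=O(\epsilon\bar t)$.

The second case makes our results independent of any ergodic theorem. The start is called *cold* if the network is homogeneous, $H$ is positive definite, and $X^0$ is deterministic with $|X^0|=O(1)$. Only these two kinds of start are considered.

Let $L\ge1$ be arbitrary but fixed. "Uniformly" means uniformly in $t\le L/\epsilon$, and

$$\langle Y^t\rangle:=\epsilon\sum_{t\le L/\epsilon}Y^t .$$

Constants $C$ may depend on $F$ and $L$. The symbols $o_P(1)$ and $O_P(1)$ denote convergence to zero and boundedness in probability. For a late start, clearly,

$$\|\mathrm{law}(X^t)-\mathrm{law}(X^0)\|_{TV}\to0\quad\text{uniformly.} \tag{3}$$

**Lemma 1.** *Let $0\le V(x)\le C|x|^2$ and $Y\ge0$ satisfy $E_xV(X^1)-V(x)\le\epsilon(C-Y(x))$ for all $x$. Then $E\langle Y(X^t)\rangle=O(1)$.*

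*Proof.* Summation gives $\epsilon\sum_{t<n}E_xY(X^t)\le V(x)+C\epsilon n$. This settles all cases except that of an invariant measure $\pi$. In that case $\int\min(Y,a)\,d\pi\le\int\min(a,C+V/(\epsilon n))\,d\pi$. Let $n\to\infty$ and then $a\to\infty$. □

**Assignments.** An *assignment* is a probability measure $\gamma$ on $I\times\mathbb R^d$ with second marginal $P$. Let $\Pi$ be the set of assignments with first marginal $q$. Put $m_j(\gamma):=\int v\,\gamma(\{j\},dv)$. By the Cauchy–Schwarz inequality,

$$|m(\gamma)|\le1,\qquad|x\cdot m(\gamma)|\le\|x\|. \tag{4}$$

The *Voronoi assignment* of $x$ is the law of $(i^*(x,v),v)$. We denote its first marginal by $p(x)$ and its moments by $m(x)$. Put $b_i(x):=|x_i|^2$ and

$$M(x):=\max_{\gamma\in\Pi}x\cdot m(\gamma),\qquad D(x):=E\min_i|v-x_i|^2,$$

$$W(x):=\min_{\gamma\in\Pi}\int|v-x_j|^2d\gamma(j,v)=T+q\cdot b(x)-2M(x).$$

So $D$ is the quantization error, and $W\ge D$ is the squared Wasserstein distance between $P$ and $\sum_iq_i\delta_{x_i}$. For $\beta\in\mathbb R^N$ let

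$$\Phi(x,\beta):=E\max_i(2x_i\cdot v-\beta_i)+q\cdot\beta .$$

Both $\Phi(\cdot,\beta)$ and $2M$ are 2-Lipschitz for $\|\cdot\|$. Write $\operatorname{osc}\beta=\max\beta_i-\min\beta_i$. The definition gives

$$\Phi(x,\beta)\ge2x\cdot m(x)+(q-p(x))\cdot\beta,\quad\text{with equality for }\beta=b(x), \tag{5}$$

$$(\min_iq_i)\operatorname{osc}\beta\le\Phi(x,\beta)\le2\|x\|+\operatorname{osc}\beta. \tag{6}$$

Kantorovich duality [22, Theorem 5.10] states that $\min_\beta\Phi(x,\beta)=2M(x)$. Consequently

$$\Lambda(x):=W(x)-D(x)=\Phi(x,b(x))-\min_\beta\Phi(x,\beta). \tag{7}$$

We write $p^t,m^t,b^t$ for the values at $X^t$, and $e_j$ for the unit vectors of $\mathbb R^N$. If $a^t$ is bounded and determined by $X^0,\dots,X^t$, Doob's inequality gives

$$\epsilon\sum_{s<t}a^s\cdot(e_{J_s}-p^s)=o_P(1)\quad\text{uniformly.} \tag{8}$$

## 3 Basic properties of the algorithm in high dimension

### 3.1 The norms of the weight vectors

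Put $z_i:=2|x_i|^2/\kappa$. Squaring (2) gives, with $f=f_{iJ_t}$,

$$z_i^{t+1}-z_i^t=2\epsilon\,(f^2-fz_i^t+r_i^t), \tag{9}$$

$$r_i^t:=\tfrac12\epsilon f^2z_i^t+\tfrac2\kappa f(1-\epsilon f)X_i^t\cdot v^t+f^2\big(|v^t|^2/T-1\big).$$

Let $\eta:=\epsilon+\kappa^{-1/2}+\theta$, so that $\eta\to0$.

**Lemma 2.** *We have $\langle\sum_if_{iJ_t}z_i^t\rangle=O_P(1)$, $\ \langle|r^t|\rangle=o_P(1)$ and $\langle z^t_{J_t}-\min_iz_i^t\rangle=o_P(1)$.*

*Proof.* Fix a state $x$. Let $J$ be the winner, $p=p(x)$ and $Z(x):=\sum_i(Fp)_iz_i$. Since $E[f_{iJ}|x_i\cdot v|]\le(Fp)_i^{1/2}|x_i|$, we have

$$E_x|r^0|\le C\eta(1+Z(x)).$$

So the drift of $\sum_iz_i$ is at most $\epsilon(C-Z)$ once $\eta$ is small. Lemma 1 gives $E\langle Z(X^t)\rangle=O(1)$, and the first two claims follow.

Let $z_k$ be minimal. By (1), $z_J-z_k\le4(|x_J\cdot v|+|x_k\cdot v|)/\kappa$. Moreover $E|x_J\cdot v|\le\sum_ip_i^{1/2}|x_i|$, and $|x_k|^2\le\sum_ip_i|x_i|^2\le\kappa Z/2$. Hence $E(z_J-z_k)\le C(Z/\kappa)^{1/2}$, which gives the last claim. □

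This leads to a deterministic model in which the data no longer appear. A *fluid solution* consists of a measurable family of probability vectors $p(\tau)$, $\tau\ge0$, a set $I_0\subset I$, and absolutely continuous functions $z_i\ge0$, $i\in I_0$. For almost all $\tau$ we require that

$$z_i'=2\big((Hp)_i-(Fp)_iz_i\big)\qquad(i\in I_0), \tag{10}$$

that $(Fp)_i=0$ for $i\notin I_0$, and that $p_j>0$ only if $z_j=\min_{I_0}z_i$. The neurons outside $I_0$ stand for weights at infinity.

**Lemma 3.** *(i) Every fluid solution has $I_0=I$, and $z_i(\tau)\to\zeta_*$ for all $i$ as $\tau\to\infty$.*

*(ii) Suppose the network is homogeneous, $H$ is positive definite and $z(0)=0$. Then $p=q$ almost everywhere and $z_i(\tau)=\zeta_*(1-e^{-2c\tau})$.*

*Proof.* (i) Put $y_i=z_i-\zeta_*$ on $I_0$ and $y_i=0$ elsewhere. Since $0\le Hp\le Fp$, the function $y$ is bounded, and for all $i\in I$

$$y_i'=2\big((Gp)_i-(Fp)_iy_i\big). \tag{11}$$

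Let $\zeta=\min_{I_0}z_i$. Two Lipschitz functions have equal derivatives almost everywhere on the set where they agree. Therefore

$$\zeta'=p\cdot y'=2p^\top Gp+2(\zeta_*-\zeta)\,p^\top Fp. \tag{12}$$

As $p^\top Gp\ge0$ and $p^\top Fp\ge1/N$, this gives $y_i\ge-\zeta_*e^{-2\tau/N}$. Next, $Gq=0$ gives

$$(q\cdot y)'=-2\sum_iq_i(Fp)_iy_i. \tag{13}$$

The negative parts of the $y_i$ are integrable and $q\cdot y$ is bounded. Hence

$$\int_0^\infty(Fp)_i|y_i|\,d\tau<\infty\quad\text{for all }i. \tag{14}$$

By (11), $|(y_i^2)'|$ is at most a constant times $(Fp)_i|y_i|$. So $y_i^2$ converges, and by continuity so does $y_i$. Integrating (11) now shows that $G\int_\tau^{\tau+1}p\to0$, that is, $\int_\tau^{\tau+1}p\to q$. Thus $\int_0^\infty(Fp)_i=\infty$ for every $i$. This forces $I_0=I$, and by (14) the limit of $y$ is zero.

(ii) As long as $\zeta\le\zeta_*$, the matrix $G_\zeta:=H-\zeta F$ is a convex combination of $H$ and $G$. So it is positive definite on vectors with zero sum. All entries of $G_\zeta q$ equal $c(\zeta_*-\zeta)$. By (12) and (13),

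$$\zeta'=2(p-q)^\top G_\zeta(p-q)+2c(\zeta_*-\zeta),\qquad(q\cdot z)'\le2c(\zeta_*-\zeta).$$

The nonnegative function $q\cdot z-\zeta$ starts at zero, so it stays there, and $p=q$. Then $\zeta'=2c(\zeta_*-\zeta)$, and $\zeta$ never reaches $\zeta_*$. □

From now on $\zeta(\tau):=\zeta_*$ for a late start, and $\zeta(\tau):=\zeta_*(1-e^{-2c\tau})$ for a cold start.

**Lemma 4.** *Uniformly, $z_i^t=\zeta(\epsilon t)+o_P(1)$ and*

$$\epsilon\sum_{s<t}(e_{J_s}-q)=o_P(1),\qquad\epsilon\sum_{s<t}(p^s-q)=o_P(1). \tag{15}$$

*Proof.* Let $U(\tau)=\int_0^\tau e_{J_{\lfloor s/\epsilon\rfloor}}ds$, which is 1-Lipschitz. Consider the family formed by $z^0\in[0,\infty]^N$, by $U$, and by the three sums of Lemma 2 for all integers $L$. It is tight. By Skorokhod's representation theorem [2, Theorem 6.7], every subsequence has a further subsequence along which we may assume that this family converges almost surely. The rest of the chain is drawn from its conditional law.

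Fix an outcome. Let $p$ be the derivative of the limit of $U$, and let $I_0$ be the set of $i$ for which $z_i^0$ has a finite limit.

For $i\in I_0$, (9) shows that the paths $\tau\mapsto z_i^{\lfloor\tau/\epsilon\rfloor}$ are locally bounded and asymptotically equicontinuous. Every limit solves the linear equation (10) with the same initial value, so the paths converge locally uniformly. For $i\notin I_0$, (9) and the first two bounds of Lemma 2 show that $z_i\to\infty$ locally uniformly. The first bound then forces $(Fp)_i=0$ almost everywhere. By the third bound, $p$ charges only minimal coordinates. So the limit is a fluid solution, and $I_0=I$.

For a cold start, Lemma 3(ii) identifies the limit. For a late start, (3) shows that the law of $z(\tau)$ does not depend on $\tau$. By Lemma 3(i), almost surely $z_i\equiv\zeta_*$, and then (11) gives $p=q$. In both cases the limit is deterministic and independent of the subsequence. The second part of (15) follows from (8). □

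### 3.2 Averaging and the shape of the network

**Lemma 5.** *Let $a:I\to[0,2]$ and $\bar a=\sum_jq_ja(j)$. Suppose that, in a seminormed space,*

$$Y^t=Y^0+\epsilon\sum_{s<t}\big(w^s-a(J_s)Y^s\big)+o_P(1)$$

*uniformly, where $\|w^s\|\le C$. Define $\bar Y^0=Y^0$ and $\bar Y^{t+1}=(1-\epsilon\bar a)\bar Y^t+\epsilon w^t$. Then $\|Y^t-\bar Y^t\|\le(1+\|Y^0\|)\,o_P(1)$ uniformly.*

*Proof.* We have

$$Y^t-\bar Y^t=-\epsilon\sum_{s<t}a(J_s)(Y^s-\bar Y^s)-\epsilon\sum_{s<t}(a(J_s)-\bar a)\bar Y^s+o_P(1).$$

The size and the total variation of $\bar Y$ are at most $C(1+\|Y^0\|)$. By (15) and summation by parts, the second sum is $(1+\|Y^0\|)o_P(1)$. Gronwall's lemma completes the proof. □

Introduce

$$g_{ij}:=\frac2{c_i+c_j}\sum_kq_kf_{ik}f_{jk}.$$

Then $g_{ii}=\zeta_*$, because $Gq=0$. For $i\ne j$,

$$\zeta_*-g_{ij}=\int_0^\infty\sum_kq_k\big(f_{ik}e^{-c_i\tau}-f_{jk}e^{-c_j\tau}\big)^2d\tau>0. \tag{16}$$

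Indeed, if rows $i$ and $j$ of $F$ were equal, $e_i-e_j$ would lie in the kernel of $G$.

**Lemma 6.** *For a late start, $2X_i^t\cdot X_j^t/\kappa=g_{ij}+o_P(1)$ uniformly.*

*Proof.* Let $Y^t=2X_i^t\cdot X_j^t/\kappa$. By (2),

$$Y^{t+1}-Y^t=\epsilon\big(2f_{iJ_t}f_{jJ_t}-(f_{iJ_t}+f_{jJ_t})Y^t+\tilde r^t\big),$$

$$|\tilde r^t|\le\epsilon|Y^t|+2(|X_i^t\cdot v^t|+|X_j^t\cdot v^t|)/\kappa+2\big||v^t|^2/T-1\big|.$$

When $\max_kz_k^t\le2$, the conditional mean of $|\tilde r^t|$ is at most $C\eta$. So $\langle|\tilde r^t|\rangle=o_P(1)$ by Lemma 4. By (15), Lemma 5 applies with $w^s=(c_i+c_j)g_{ij}$. Since $|Y^0|\le1+o_P(1)$, it gives

$$Y^t-g_{ij}=(1-\epsilon(c_i+c_j))^t(Y^0-g_{ij})+o_P(1)\quad\text{uniformly.}$$

Take $t=\lfloor L/\epsilon\rfloor$, use (3), and recall that $L$ is arbitrary. This gives $Y^0=g_{ij}+o_P(1)$, and the claim follows. □

We shall also use (2) in the form

$$X_i^t=X_i^0+\epsilon\sum_{s<t}\big((Fm^s)_i-f_{iJ_s}X_i^s\big)+\Xi_i^t, \tag{17}$$

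where $\Xi_i^t:=\epsilon\sum_{s<t}(f_{iJ_s}v^s-(Fm^s)_i)$ is a martingale. Since $E\|v\|^2=S$,

$$E\|\Xi^{t+k}-\Xi^t\|^2\le N\epsilon^2kS. \tag{18}$$

Finally, for any number $\zeta$, (9) can be written as

$$b^{t+1}-b^t=\epsilon\kappa\,(G_\zeta e_{J_t}+\rho^t),\qquad\rho_i^t:=f_{iJ_t}(\zeta-z_i^t)+r_i^t. \tag{19}$$

### 3.3 The probabilities of the cells

Lemma 4 controls only time averages of $p^t$. Under (A3) the oscillations disappear.

**Lemma 7.** *Assume (A3) and a late start. Then $\langle|p^t-q|^2\rangle=o_P(1)$.*

*Proof.* Put $\ell=\sqrt\kappa/K$. Let $p(x,\beta)$ be the law of the index which maximizes $2x_i\cdot v-\beta_i$. Suppose $|x_i-x_j|^2\ge\kappa/C$ for all $i\ne j$. Then the difference of two scores has a density bounded by $C/\ell$. Hence the gradient $q-p(x,\cdot)$ of $\Phi(x,\cdot)$ is $C/\ell$-Lipschitz. Also, for every $x'$,

$$|p(x,\beta)-p(x',\beta)|\le C\inf_{a>0}\Big(\frac a\ell+\frac{\|x-x'\|}a\Big)\le C\Big(\frac{\|x-x'\|}\ell\Big)^{1/2}. \tag{20}$$

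Indeed, the winner can change only if two scores are within $a$ of each other or some score moves by at least $a/2$.

By Lemma 6 and (16), we may work on the event that all $X^t$, $t\le(L+1)/\epsilon$, are separated in this way and satisfy $|X^t|^2\le C\kappa$.

Condition (A3) says that $\epsilon\kappa\max(1,S/\kappa^2)=o(\ell)$. So we can choose integers $k\ge1$ with

$$k\kappa^2/S\to\infty,\qquad\epsilon\kappa k=o(\ell).$$

Then $\epsilon k\to0$, because $\operatorname{Var}(u\cdot v)\le1$ bounds $K$ away from zero.

Divide time into blocks of length $k$. Let $\hat X^t$ be the state at the beginning of the block containing $t$, and let $\hat p^t=p(\hat X^t,b^t)$. By (17) and (18), the displacement in $\|\cdot\|$ over at most $k$ steps is bounded by a variable of mean

$$C\epsilon\big(k\sqrt\kappa+\sqrt{kS}\big)=o(\epsilon\kappa k). \tag{21}$$

In particular, (20) gives $\langle|\hat p^t-p^t|\rangle=o_P(1)$.

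Apply (19) with $\zeta=\zeta_*$. Then $\langle|\rho^t|\rangle=o_P(1)$, and

$$\Phi(\hat X^t,b^{t+1})-\Phi(\hat X^t,b^t)\le\epsilon\kappa\big[(q-\hat p^t)\cdot Ge_{J_t}+C\epsilon\kappa/\ell+C|\rho^t|\big].$$

Sum over $t$ and divide by $\kappa$. There are $O(1/(\epsilon k))$ changes of $\hat X$, and by (21) they contribute $o_P(1)$. By (6) and Lemma 4, $\Phi\ge0$ and $\Phi(X^0,b^0)/\kappa=o_P(1)$. Therefore

$$\langle(\hat p^t-q)\cdot Ge_{J_t}\rangle\le o_P(1).$$

Replace $e_{J_t}$ by $p^t$, using (8), and then $\hat p^t$ by $p^t$. Since $Gq=0$, we obtain $\langle(p^t-q)^\top G(p^t-q)\rangle=o_P(1)$. □

### 3.4 Optimal transport

Although $|X^t|$ grows to the order $\sqrt\kappa$, the part of $X^t$ seen by the data stays bounded when $\epsilon S\to0$.

**Lemma 8.** *Assume $\epsilon S\to0$. Then $\|X^0\|=O_P(1)$, and $\|X^t-\bar X^t\|=o_P(1)$ uniformly, where*

$$\bar X^0=X^0,\qquad\bar X_i^{t+1}=(1-\epsilon c_i)\bar X_i^t+\epsilon(Fm^t)_i. \tag{22}$$

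*Proof.* By (18) and Doob's inequality, $\|\Xi^t\|=o_P(1)$ uniformly. Lemma 5 and (17) give

$$\|X_i^t-\bar X_i^t\|\le(1+\|X_i^0\|)\,o_P(1).$$

It remains to bound $\|X_i^0\|$. With $\alpha=(Fp(x))_i$ we have

$$E_x\|X_i^1\|^2-\|x_i\|^2\le-\epsilon\alpha\|x_i\|^2+2\epsilon\sqrt\alpha\,\|x_i\|+\epsilon^2S\le\epsilon\big(C-\tfrac12\alpha\|x_i\|^2\big).$$

Here we used $E(x_i^\top\Sigma v)^2=x_i^\top\Sigma^3x_i\le\|x_i\|^2$. Lemma 1 gives $\langle f_{iJ_t}\|X_i^t\|^2\rangle=O_P(1)$.

On the other hand, with probability tending to one, $\|X_i^t\|\ge\|X_i^0\|/4-C$ for all $t\le1/\epsilon$. Also $\epsilon\sum_{t\le1/\epsilon}f_{iJ_t}\to c_i>0$ in probability. Hence $\|X_i^0\|=O_P(1)$. □

The next lemma needs no regularity of $P$.

**Lemma 9.** *Assume (A2). Then $\langle\min(1,\Lambda(X^t))\rangle=o_P(1)$, and*

$$\epsilon\sum_{s<t}\big(M(X^s)-X^s\cdot m^s\big)=o_P(1)\quad\text{uniformly.} \tag{23}$$

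*Proof.* By Lemma 8 it suffices to argue on the event that $\|X^t\|\le R$ for all $t\le L/\epsilon$, with $R$ fixed. Constants may now depend on $R$. Fix $\delta\in(0,1)$ and divide time into blocks of length $\lceil\delta/\epsilon\rceil$.

On the block which begins at $t_0$, let $\beta$ be the minimizer of $\Phi(X^{t_0},\cdot)$ of least norm. By (6), $\operatorname{osc}\beta\le C$. Put

$$u^t:=b^t-\beta,\qquad a^t:=(q-p^t)\cdot u^t.$$

By Lemma 8 there is $\omega=C\delta+o_P(1)$ such that $4\|X^t-X^{t_0}\|\le\omega$ on all blocks. By (5) and (7),

$$a^t+\omega\ge\Phi(X^t,b^t)-\Phi(X^t,\beta)+\omega\ge\Lambda(X^t)\ge0. \tag{24}$$

Take $\zeta=\zeta(\epsilon t_0)$ in (19). Then $\langle|\rho^t|\rangle\le C\delta+o_P(1)$. For either start, $G_\zeta q$ is a constant vector, and $G_\zeta$ is uniformly positive definite on vectors with zero sum. Let $(\cdot,\cdot)_*$ be the dual inner product on $\mathbb R^N$ modulo constants. It satisfies $(u,G_\zeta y)_*=u\cdot y$ whenever $y$ has zero sum. Its norm $|u|_*$ is comparable to $\operatorname{osc}u$.

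Put $\psi^t:=(1+|u^t|_*^2)^{1/2}$. By (6), (7) and (24),

$$1\le\psi^t\le C(1+a^t+\omega). \tag{25}$$

The function $(1+|u|_*^2)^{1/2}$ has bounded first and second derivatives. Modulo constants, $G_\zeta e_{J_t}=G_\zeta(e_{J_t}-q)$. So (19) gives, within a block,

$$\psi^{t+1}-\psi^t\le\epsilon\kappa\big[u^t\cdot(e_{J_t}-q)/\psi^t+C\epsilon\kappa+C|\rho^t|\big].$$

Sum over each block and divide by $\kappa$. By Lemma 4, $\psi^{t_0}/\kappa=o_P(1)$. The number of blocks is bounded, and $\epsilon\kappa\to0$ by (A2). Since $u^t/\psi^t$ is bounded modulo constants, (8) allows us to replace $e_{J_t}$ by $p^t$. We obtain

$$\langle a^t/\psi^t\rangle\le C\delta+o_P(1).$$

Together with (24) and (25), this yields

$$\langle\min(1,a^t+\omega)\rangle\le C\delta+o_P(1). \tag{26}$$

As $\delta$ is arbitrary, the first claim follows from (24).

For the second claim, (5) and (7) give

$$2\big(M(X^t)-X^t\cdot m^t\big)=\big(a^t-\Lambda(X^t)\big)+(q-p^t)\cdot\beta.$$

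This identity shows that $|a^t-\Lambda(X^t)|\le C$. By (24) the same quantity lies between $-\omega$ and $a^t+\omega$. So (26) gives $\langle|a^t-\Lambda(X^t)|\rangle\le C\delta+o_P(1)$. The last term contributes $o_P(1)$ by (15), because $\beta$ is constant on each block. □

### 3.5 The energy

In this subsection the network is homogeneous. For $\gamma\in\Pi$ define

$$\mathcal E(\gamma):=\iint f_{ij}|v-v'|^2\,d\gamma(i,v)\,d\gamma(j,v')=2cT-2\,m(\gamma)\cdot Fm(\gamma). \tag{27}$$

The energy is small when neighboring neurons receive similar inputs. If $P$ has fourth moments, then $2\mathcal E$ differs by a constant from the Gromov–Wasserstein cost $\iint(|v-v'|^2-(1-f_{ij}))^2d\gamma\,d\gamma$.

Let $x(\gamma):=Fm(\gamma)/c$. Its $i$-th component is the mean of the inputs under $\gamma$, weighted by $f_{ij}$. Put

$$\Delta(\gamma):=2\big(M(x(\gamma))-x(\gamma)\cdot m(\gamma)\big)\ge0.$$

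By (27), the derivative of $\mathcal E$ at $\gamma$ towards $\gamma'\in\Pi$ is $-4c\,x(\gamma)\cdot(m(\gamma')-m(\gamma))$. Its least value is $-2c\Delta(\gamma)$. So $\gamma$ is a first order critical point of $\mathcal E$ on $\Pi$ exactly when $\Delta(\gamma)=0$.

**Lemma 10.** *Assume (A2). Let $\gamma^0\in\Pi$ and $R_0:=\|X^0-x(\gamma^0)\|$. There are random $\gamma^t\in\Pi$ such that, uniformly,*

$$\|X^t-x(\gamma^t)\|\le e^{-c\epsilon t}R_0+o_P(1),$$

$$\Big|\mathcal E(\gamma^t)-\mathcal E(\gamma^0)+2c^2\epsilon\sum_{s<t}\Delta(\gamma^s)\Big|\le C_0R_0+o_P(1),$$

*where $C_0$ does not depend on $L$.*

*Proof.* Let $V^t$ be the Voronoi assignment of $X^t$. Define

$$\Gamma^0=\gamma^0,\qquad\Gamma^{t+1}=(1-\epsilon c)\Gamma^t+\epsilon cV^t,$$

and put $\mu^t=m(\Gamma^t)$ and $y^t=F\mu^t/c$. Then $y^t$ obeys the recursion in (22). By Lemma 8,

$$\|X^t-y^t\|\le(1-\epsilon c)^tR_0+o_P(1). \tag{28}$$

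By (4),

$$\mu^{t+1}\cdot F\mu^{t+1}-\mu^t\cdot F\mu^t=2\epsilon c^2\,y^t\cdot(m^t-\mu^t)+O(\epsilon^2).$$

Also by (4), the quantities $M(y^t)-y^t\cdot m^t$ and $M(X^t)-X^t\cdot m^t$ differ by at most $2\|X^t-y^t\|$. Summing, and using (23) and (28), we get

$$\Big|\mu^t\cdot F\mu^t-\mu^0\cdot F\mu^0-2c^2\epsilon\sum_{s<t}\big(M(y^s)-y^s\cdot\mu^s\big)\Big|\le4cR_0+o_P(1). \tag{29}$$

It remains to correct the first marginal $q^t$ of $\Gamma^t$. By (15) and summation by parts, $q^t=q+o_P(1)$ uniformly. Let $\alpha_t=\min_jq_j/q_j^t=1-o_P(1)$ and

$$\gamma^t:=\alpha_t\Gamma^t+(q-\alpha_tq^t)\otimes P\in\Pi.$$

Since $P$ is centered, $m(\gamma^t)=\alpha_t\mu^t$. The claims now follow from (27), (28) and (29). □

## 4 Main results

Conditions (G) and (A1) remain in force. Every statement about $X^0$ for a late start holds in particular under each invariant probability measure of the algorithm.

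**Theorem 1.** *For a late start, the following hold uniformly.*

*(i) The neurons win with frequencies $q$:* $\ \epsilon\,\#\{s<t:J_s=i\}=\epsilon t\,q_i+o_P(1)$.

*(ii) The network has a deterministic shape:*

$$\frac{|X_i^t-X_j^t|^2}{\epsilon T}=\zeta_*-g_{ij}+o_P(1),$$

*and the limit is positive for $i\ne j$.*

*Proof.* This follows from Lemmas 4 and 6, and (16). □

**Corollary 1.** *Let $I=\mathbb Z_n^k$, $n\ge4$, with the neighborhood function of Proposition 1(i) or (ii). For a late start, with probability tending to one, the following holds for all $t\le L/\epsilon$ and all $i$: the $2k$ other weights nearest to $X_i^t$ are those of the lattice neighbors of $i$.*

*Proof.* Here $g=F^2/(Nc)$. In case (i), the off-diagonal entries of $F^2$ equal $2h$ for neighbors and are at most $2h^2$ otherwise.

In case (ii), write $f_{ij}=\prod_l\phi(i_l-j_l)$. Then $(F^2)_{ij}=\prod_l(\phi*\phi)(i_l-j_l)$. For $0\le a\le n/2-1$,

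$$(\phi*\phi)(a)-(\phi*\phi)(a+1)=\tfrac12\sum_u\big[\phi(u)-\phi(2a+1-u)\big]\big[\phi(u-a)-\phi(u-a-1)\big].$$

The function $\phi$ decreases strictly with the distance on the ring. The points $0$ and $a$ lie on the same side of the reflection $u\mapsto2a+1-u$. So all terms are nonnegative, and the term $u=a$ is positive. Hence the largest off-diagonal entries of $F^2$ are again exactly those of neighbors. □

**Theorem 2.** *Assume (A3) and a late start. Then $P(C^i(X^0))\to q_i$ in probability for every $i$.*

*Proof.* Combine Lemma 7 with (3) and bounded convergence. □

Thus a homogeneous network is asymptotically equiprobable, whatever the data. On a string with nearest neighbor weight $h\in(0,1)$, the limiting probability of the $i$-th cell is proportional to $\sin(\pi i/(N+1))$.

**Theorem 3.** *Assume (A2).*

*(i) For a late start, $W(X^0)-D(X^0)\to0$ in probability.*

*(ii) For a late start on a homogeneous network, the state is close to the centroid configuration of an almost critical, almost nearest neighbor assignment:*

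$$\inf_{\gamma\in\Pi}\Big\{\Delta(\gamma)+\|X^0-x(\gamma)\|+\Big(\int|v-X_j^0|^2d\gamma-D(X^0)\Big)\Big\}\to0\quad\text{in probability.}$$

*(iii) Let the network be homogeneous with $H$ positive definite, and let $X^0=x(\gamma^0)$ for any $\gamma^0\in\Pi$. Then there are random $\gamma^t\in\Pi$ such that, uniformly, $\|X^t-x(\gamma^t)\|=o_P(1)$ and*

$$\mathcal E(\gamma^t)=\mathcal E(\gamma^0)-2c^2\epsilon\sum_{s<t}\Delta(\gamma^s)+o_P(1).$$

*Proof.* Part (i) follows from Lemma 9 and (3). In (iii) the start is cold by (4), and Lemma 10 applies with $R_0=0$.

For (ii), put $\Omega(x):=\inf_{\gamma\in\Pi}\{\Delta(\gamma)+\|x-x(\gamma)\|\}$. Apply Lemma 10 with $\gamma^0=q\otimes P$, so that $R_0=\|X^0\|$. Since $|\mathcal E-2cT|\le2N$, we get

$$\langle\Omega(X^t)\rangle\le C_1(1+\|X^0\|)+o_P(1),$$

with $C_1$ independent of $L$. By (3),

$$E\min(1,\Omega(X^0))\le E\min\big(1,C_1(1+\|X^0\|)/L\big)+o(1).$$

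As $\|X^0\|=O_P(1)$ and $L$ is arbitrary, $\Omega(X^0)=o_P(1)$. The third term in (ii) is nonnegative and at most $\Lambda(X^0)+\Delta(\gamma)+4\|X^0-x(\gamma)\|$. So (i) completes the proof. □

**Remark 1.** The errors in Theorem 3 are small compared with the largest eigenvalue of $\Sigma$, although $W$, $D$ and $\mathcal E$ are of order $T$. In (iii), (4) and (27) give

$$\|X^t\|\ge\frac{\mathcal E(q\otimes P)-\mathcal E(\gamma^0)}{2c}-o_P(1).$$

So a map whose initial energy is below that of the independent assignment by a fixed amount does not collapse on this time scale.

**Remark 2.** Consider the example of Section 1, with $w$ independent of $\xi$ and of finite nonzero variance, and $1\le\lambda\ll d$. After normalization,

$$T\asymp d/\lambda,\qquad S\asymp1+d/\lambda^2,\qquad\theta\to0,\qquad K=O(\sqrt\lambda).$$

So (A1) means $\lambda/d\ll\epsilon\ll1$, and (A2) means $\epsilon\ll\min(\lambda^2/d,\sqrt{\lambda/d})$. Given (A1), the condition $\epsilon\ll d^{-1/3}$ implies (A3), because then $\lambda\ll d^{2/3}$ and $KS/T=O(1)$. All three conditions hold, for instance, when $\lambda=d^{1/2}$ and $\epsilon=d^{-2/5}$.

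**Remark 3.** The upper restrictions on $\epsilon$ cannot be omitted. No column of $G$ is constant, since $Gq=0$ and $G_{jj}>0$. So for a late start, (19) gives $\operatorname{osc}(b^1-b^0)\ge\epsilon\kappa/C$ with probability tending to one. By (3), any of our conclusions which holds for $X^0$ also holds for $X^1$.

If $p_i(x)\ge q_i/2$ for all $i$, then (1) and Chebyshev's inequality give $\operatorname{osc}b(x)\le C\|x\|$. Since $\|X^t\|\le|X^t|=O_P(\sqrt\kappa)$, the conclusion of Theorem 2 is false whenever $\epsilon^3T\to\infty$. For bounded $\lambda$, the exponent $1/3$ in the example is therefore sharp.

Similarly, (6) and (7) give $\operatorname{osc}b(x)\le C(\Lambda(x)+\|x\|)$. By Lemma 8, the conclusion of Theorem 3(i) is false whenever $\epsilon S\to0$ and $\epsilon^2T\to\infty$.

## 5 Conclusion

Both the dimension of the data and the shape of the neighborhood function govern the stationary regime. The scope of the results is as follows.

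1. The classical analysis lets $\epsilon\to0$ for fixed data, so that $\epsilon T\to0$. When $\epsilon T\to\infty$, the noise stored in the weights takes part in the choice of the winner and imposes the frequencies $q$. The energy function comes from this constraint. There is thus no conflict with the negative results in fixed dimension.

2. The neighborhood must be graded. If $f_{ij}\in\{0,1\}$, then $H=F$ and Condition (G) fails. Online $k$-means and step neighborhoods are not covered. We have not established (G) for wide Gaussian neighborhoods on grids with a boundary, and the energy is obtained only for homogeneous networks.

3. The order in Corollary 1 concerns the distances between weight vectors, and it appears even when the data are pure noise. In this regime such distances are no evidence that structure has been learned. Under (A2), what the network learns is described by the seminorm $\|\cdot\|$ and the energy $\mathcal E$.

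4. The network is fixed, and the proofs give no rate of convergence. We have not determined which critical points the invariant measure prefers. In particular, Theorem 3(ii) does not exclude saddle points or the trivial critical point $q\otimes P$.
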